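# The break-even price of communication in a discounted two-agent MDP can be uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether communication is worth its cost is a basic question in multi-agent control. In this paper, we study it in the model of Sudhakara, Kartik, Jain and Nayyar, where either of two agents with independent dynamics can pay a price $\rho$ to have both local states shared. With discount factor $\vartheta$ and stage costs in $[0,1]$, communication stops being useful at a break-even price $\rho^*\le 1/(1-\vartheta)$. For rational data, $\rho^*$ is lower semicomputable, that is, the limit of a computable nondecreasing sequence of rationals. We prove a converse. For every rational $\vartheta\in(0,1)$, every lower semicomputable number in $[0,1/(1-\vartheta))$ is the break-even price of a rational instance with two states per agent. We also show that no algorithm estimates $\rho^*$ with a smaller worst-case error than the constant guess $1/(2(1-\vartheta))$. Our examples use large finite action sets and a very unlikely initial state.

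## 1 Introduction

Agents that share information can coordinate better, but sharing has a cost. Sudhakara et al. [2021] give a dynamic program that optimizes this trade-off when two agents decide at each step whether to exchange their states. They solve it numerically for a discounted example with two states per agent. In both of their result tables, the optimal cost rises with the communication price until it meets the cost of never communicating. The meeting point is the highest price worth paying for the use of the channel.

In this paper, we ask whether their solution can be strengthened to locate this point. Both costs can be computed to any accuracy, and the optimal cost is concave in the price, so one might expect at least an approximation to be possible. We show that it is not, even with two states per agent.

**Contributions** Fix a rational discount factor $\vartheta\in(0,1)$, let $R=1/(1-\vartheta)$, and let stage costs lie in $[0,1]$.

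(i) For each small rational $\delta>0$, we construct one system with binary local states whose break-even price can be programmed. By choosing only the rational initial distribution of agent 2, we can make this price equal to any lower semicomputable number in $[\delta,R-\delta]$ (Theorem 1).

(ii) We deduce that the break-even prices of rational instances in $[0,R)$ are exactly the lower semicomputable numbers there. We also deduce that no algorithm can distinguish $\rho^*=\delta$ from $\rho^*=R-\delta$. Since $0\le\rho^*\le R$ always holds, this gap is essentially the largest possible.

(iii) Finally, we show that the construction also works with erasures and with a limit on the number of communications.

**Related Work** Costly state sharing in multi-agent MDPs goes back to Xuan et al. [2000]. Goldman and Zilberstein [2004] and Liu et al. [2026] study the complexity of finite-horizon problems with communication. For related discounted models, Talli et al. [2024] give approximation algorithms and Kapoor and Nair [2026] give bounds on suboptimality.

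The closest negative results are those of Madani et al. [2003]. They show that exact threshold questions for discounted POMDPs are undecidable, and that undiscounted values cannot be approximated. Their reductions use probabilistic automata, whose emptiness problem is undecidable with seven states, or six if rational output values are allowed [Rote, 2024]. Discounted values can always be approximated, however, so these results do not rule out approximating $\rho^*$. To our knowledge, neither the inapproximability of $\rho^*$ nor its set of possible values was known for any number of states. Our examples have four joint states.

Our statements have analogues in other fields. Hochman and Meyerovitch [2010] characterize the entropies of multidimensional shifts of finite type by semicomputability, and Purcell et al. [2024] construct a phase transition at Chaitin's constant. Our proof borrows three ideas:

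- storing counters as prime exponents [Minsky, 1967; Conway, 1972];
- computing with clocks that run at different rates [Alur et al., 1995];
- adding telescoping potential terms to costs [Ng et al., 1999].

**Notation** Superscripts index agents and subscripts index time. For binary local states, $(p,q)$ denotes the product distribution with $P(X^1=1)=p$ and $P(X^2=1)=q$. A function of $(p,q)$ is *bi-affine* if it is affine in each argument separately.

## 2 Problem Formulation

We use the discounted version of the model of Sudhakara et al. [2021]. Agent $i\in\{1,2\}$ has a local state $X^i_t$ and a control action $U^i_t$, both in finite sets. The initial states are independent. The next state of agent $i$ is drawn from a time-invariant law $P^i(\cdot\mid X^i_t,U^i_t)$, independently of the other agent.

**Information structure and decision strategies:** Each agent observes its own state and has perfect recall. At time $t$, agent $i$ first chooses a request $M^i_t\in\{0,1\}$. Both requests become public. If $M^{or}_t=\max(M^1_t,M^2_t)$ equals 1, both current states become public too. The agents then choose their control actions.

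**Strategy optimization problem:** Given a stage cost $c$ with values in $[0,1]$ and a price $\rho\ge0$, let

$$J(\rho)=\inf\ \mathbb E\sum_{t\ge1}\vartheta^{t-1}\big[c(X_t,U_t)+\rho M^{or}_t\big],$$

where the infimum is over all strategies. Let $J_\infty$ be the infimum over strategies that never request communication. The function $J$ is continuous, nondecreasing, concave and at most $J_\infty$. The *break-even price* is

$$\rho^*=\min\{\rho\ge0: J(\rho)=J_\infty\}.$$

Thus communication is strictly useful exactly when $\rho<\rho^*$.

A *system* consists of the state and action sets, the transition laws, $c$ and $\vartheta$. An *instance* is a system together with initial distributions. Either is *rational* if all its numerical data are rational.

## 3 Preliminary Results

We begin with the two restrictions on $\rho^*$ that we will show to be sharp.

**Proposition 1.** *Every instance has $\rho^*\le R$. For a rational instance and rational $\rho$, the numbers $J(\rho)$ and $J_\infty$ can be computed to any accuracy, and $\rho^*$ is lower semicomputable.*

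*Proof.* Take any strategy, and let $\tau$ be the time of its first request. Modify it so that the agents never request and always act as they would after silence. Nothing changes before $\tau$. The control cost increases by at most $R\,\mathbb E\vartheta^{\tau-1}$, and at least $\rho\,\mathbb E\vartheta^{\tau-1}$ is saved. Hence $J(R)=J_\infty$.

Truncating at horizon $T$ changes costs by at most $\vartheta^T(1+\rho)R$ and leaves finitely many strategies. This gives the approximations. We can therefore enumerate the rationals $\rho\ge0$ with $J(\rho)<J_\infty$. Their running maximum, started at 0, converges to $\rho^*$. ∎

**Coordinator's dynamic program:** Let $V(p,q)$ be the optimal cost from the initial distribution $(p,q)$. Let $V^+(p,q)$ be the optimal cost when communication is forbidden at the first step. Theorem 1 and Remark 1 of Sudhakara et al. [2021] give

$$V^+(p,q)=\min_{\lambda^1,\lambda^2}\Big\{\mathbb E\,c\big(X,\lambda^1(X^1),\lambda^2(X^2)\big)+\vartheta V(p',q')\Big\},\tag{1}$$

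$$V(p,q)=\min_{\gamma^1,\gamma^2}\mathbb E\big[\rho M^{or}+V^+(\Pi)\big].\tag{2}$$

Here $\lambda^i$ maps local states to actions, and $(p',q')$ is the resulting distribution of the next states. The map $\gamma^i$ sends local states to requests. The belief $\Pi$ is the point mass at $X$ if someone requests, and otherwise is the law of $X$ given silence. These equations are the limits of the finite-horizon recursions, by the truncation bound above. Taking $\rho=R$ shows that (1) also holds with both value functions replaced by $J_\infty$.

**Constants:** From now on, fix rational $\vartheta\in(0,1)$ and $\delta\in(0,1/2]$. Choose a rational $\eta>0$ so small that $\Delta=3\eta R$ and $H=1-3\eta-\Delta$ satisfy

$$\Delta\le\delta/4,\qquad \frac{H}{1-\vartheta(1-\eta)}\ge R-\delta.\tag{3}$$

The *multipliers* are the nine numbers $25\cdot2^{i}3^{j}$ with $i,j\in\{-1,0,1\}$. They lie in $(4,150]$. Choose a rational $b\in(1-\eta,1)$ such that $b^{m/(m-1)}$ is rational for every multiplier $m$. A suitable fixed power of a rational close to 1 will do.

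Choose an integer $Q\ge\max(3,R/\delta)$ so large that $\tau_\pm=1\pm1/Q$ satisfy $b/\tau_\pm\in[1-\eta,1]$. Finally, choose positive integers $K$ and $N\ge K+2$ with

$$\vartheta^KR\le\eta/4,\qquad \vartheta^N\le1/3,\qquad b^{-N/149}\ge16R/\delta.\tag{4}$$

**A machine that prints prices:** Our input is a program listing rationals $\mu_1\le\mu_2\le\cdots$ in $[\delta,R-\delta]$. Write

$$\mu=\lim_k\mu_k,\qquad \zeta^*=\mu-2\eta R.$$

A two-counter machine has finitely many states, and one *rule* for each state and each pattern of zero and nonzero counters. A rule selects the next state and changes each counter by $-1$, $0$ or $1$, never decrementing a zero counter. It may also print one of the symbols $+$, $-$, $\star$. We associate with the output a number $\zeta$, which starts at $\delta/2$ and is multiplied by $\tau_\pm$ whenever $\pm$ is printed.

**Lemma 1.** *There is a fixed two-counter machine with the following property. From the input program, one can compute positive initial counter values on which the machine runs forever, and:*

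1. *$\zeta$ always lies in $[\delta/2,R]$;*
2. *$\star$ is printed infinitely often, and the values of $\zeta$ at these moments are at most $\zeta^*$ and converge to $\zeta^*$.*

*Proof.* See Appendix A. ∎

## 4 Reformulation as a Path Problem

In this section, we turn the machine into a discounted shortest-path problem on a finite directed graph with two real registers $x$ and $y$. Traversing an edge $e$ takes one time step, costs $\ell_e(x,y)=f_ex+h_ey$, and updates

$$x\leftarrow a_ex+d_e,\qquad y\leftarrow b_ey.$$

The counters are stored in the time index. A machine step with counter values $c_1,c_2$ begins at a time of the form $N2^{c_1}3^{c_2}5^j$. A rule $r$ that changes the counters by $i_1,i_2$ should therefore multiply the time by $m_r=25\cdot2^{i_1}3^{i_2}$. To measure this interval, we restart $x$ and let it decay at the rate

$$\alpha_r=b^{m_r/(m_r-1)}<b$$

until it catches up with $y$.

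**The graph:** There are nodes $(\mathrm{start},i)$ for machine states $i$, and nodes $(\mathrm{wait},r),(r,1),\dots,(r,K)$ for rules $r$. Each comes in copies indexed by a *phase* modulo $6N$, which every edge increases by 1. There is also one node called hazard, which has no phase.

Start nodes have phases divisible by $N$, and the nodes $(r,k)$ have phases congruent to $k-K-1$ modulo $N$. At a start node with phase $Nz$, the first counter is read as nonzero if $2\mid z$, and the second if $3\mid z$. Together with $i$, this selects a rule $r$. Let $i_r$ be its next state.

| Edge | From and to | New $x$ | Cost |
|---|---|---|---|
| load | $(\mathrm{start},i)\to(\mathrm{wait},r)$ | $\alpha_r$ | $0$ |
| wait | $(\mathrm{wait},r)\to(\mathrm{wait},r)$ | $\alpha_rx$ | $0$ |
| exit | $(\mathrm{wait},r)\to(r,1)$, at phases $\equiv-K-1 \pmod N$ | $\alpha_rx$ | $\frac{\eta}{4R}(\alpha_r/b)^{K+1}x-\eta y$ |
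| delay | $(r,k)\to(r,k+1)$, for $k<K$ | $\alpha_rx$ | $0$ |
| close | $(r,K)\to(\mathrm{start},i_r)$ | $0$ | $(\alpha_r/b)x$ if $r$ prints $\star$, else $0$ |
| escape | $(r,K)\to$ hazard, if $r$ prints $\star$ | $0$ | $Hy$ |
| loop | hazard $\to$ hazard | $0$ | $Hy$ |

We set $b_e=b/\tau_\pm$ on the closing edges of rules that print $\pm$, and $b_e=b$ on all other edges. Every node has an outgoing edge, and

$$a_e\in[0,b],\quad d_e,f_e\in[0,1],\quad a_ed_e=0,\quad b_e\in[1-\eta,1].\tag{5}$$

Let $c_1,c_2>0$ be the counter values from Lemma 1. We number the time steps from $t_0=N2^{c_1}3^{c_2}5^j$, where $j$ is large enough that $2b^{t_0}/\delta\le1$. A *path* is an infinite walk from the start node of the initial machine state at phase 0, with

$$x_{t_0}=0,\qquad y_{t_0}=2b^{t_0}/\delta.$$

Along any path, both registers stay in $[0,1]$ and $y$ is nonincreasing.

**Rounds:** A *round* is the part of a path between consecutive start nodes. Suppose a round with rule $r$ starts at time $n$ with $y_n=b^n/\zeta$, and the next round starts at time $n'$. For $n<t<n'$ we have $x_t=\alpha_r^{t-n}$ and $y_t=b^t/\zeta$. Since $\alpha_r^{(m_r-1)n}=b^{m_rn}$, it follows that

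$$x_t/y_t=\zeta(\alpha_r/b)^{t-m_rn}.$$

Put $\chi=(\alpha_r/b)^{n'-m_rn}$. The exit occurs at time $n'-K-1$ and the closing edge at time $n'-1$. In terms of the current value of $y$, their costs are

$$\text{exit: }\ \eta y\Big(\frac{\zeta\chi}{4R}-1\Big),\qquad\text{close, if $r$ prints $\star$: }\ \zeta\chi y.\tag{6}$$

The *faithful path* $w^*$ never escapes and always chooses $n'=m_rn$, so that $\chi=1$. By induction, its rounds execute the machine's rules in order. Its values of $\zeta$ are those of Lemma 1.

We also allow a path to stop at a time $s\le\infty$ by paying $\sigma y_s$. Stopping will correspond to communication. Define

$$P(w,s,\sigma)=\sum_{t_0\le t<s}\vartheta^t\ell_{w_t}(x_t,y_t)+\sigma\vartheta^sy_s,$$

where the last term is 0 if $s=\infty$. Let $P^*$ be the cost of $w^*$ without stopping.

**Lemma 2.**

1. *$P(w,s,\zeta^*)\ge P^*$ for every path $w$ and every $s\le\infty$.*
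2. *If $\sigma<\zeta^*$, then $P(w^*,s,\sigma)<P^*$ for some time $s$ at which $w^*$ closes a round that prints $\star$.*

*Proof.* See Appendix B. ∎

## 5 A System with Binary Local States

We now store the current node and the register $x$ in the belief about agent 1. The register $y$ is stored in the belief about agent 2.

**Dynamics:** Both agents have states $\{0,1\}$. Their actions are the edges of the graph and one further action, *rest*, which leaves the local state unchanged. State 0 of agent 2 is absorbing. Under action $e$, agent 2 remains in state 1 with probability $b_e$.

Choose an integer $L>1$ such that

$$\varphi(x):=\frac{x^2}{2R}-|x|-2\ \ge\ \frac{R^2}{2}+6R\qquad\text{whenever }|x|\ge L-1.\tag{7}$$

Give the nodes distinct locations $\theta_v\in L\mathbb Z$, with the initial node at 0. For an edge $e$ from $v$ to $v'$ and for $p\in[0,1]$, put

$$\xi=\frac{p-1/2}{\varepsilon},\quad x=\xi-\theta_v,\quad x'=a_ex+d_e,\quad \xi'=\theta_{v'}+x',\quad F_e(p)=\tfrac12+\varepsilon\xi'.\tag{8}$$

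Then $F_e(p)=\frac12+a_e(p-\frac12)+O(\varepsilon)$ with $a_e\le b<1$. We can therefore fix a rational $\varepsilon>0$ for which every $F_e$ maps $[0,1]$ into itself. Under action $e$, agent 1 moves to state 1 with probability $F_e(X^1)$.

**Costs:** With the notation of (8), define

$$c_e(p,q)=2\eta+h_eq+\kappa\Big[f_ex+(1-q)(x^2-\xi^2)-\vartheta(1-b_eq)(x'^2-\xi'^2)\Big].\tag{9}$$

The differences of squares are affine in $p$, so $c_e$ is bi-affine. They will telescope along paths and penalize every other sequence of edges. Fix a positive rational $\kappa\le\min(1/10,1/(2R))$ such that the last term of (9) has absolute value at most $\eta$ on $[0,1]^2$. The stage cost is

$$c(X,U)=\begin{cases}c_e(X^1,X^2)&\text{if }U^1=U^2=e,\\ 0&\text{if }U^1=U^2=\text{rest and }X^2=1,\\ 1&\text{otherwise.}\end{cases}$$

Each $c_e(X^1,X^2)$ is a number in $[0,3\eta]$, plus $HX^2$ on escape and loop edges. In particular, it lies in $[0,1-\Delta]$. By bi-affinity, its expectation under $(p,q)$ is $c_e(p,q)$.

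The system does not depend on the input program. The initial distribution is $(1/2,\ \kappa y_{t_0})$.

**Simplified strategies:** A *plan* $(w,s)$ consists of an infinite sequence of edges $w$, not necessarily a path, and a time $s\le\infty$. Both agents play $w$. At time $s$, agent 2 requests communication if its state is 1. If it does, both agents rest from time $s$ onward, at zero control cost. Otherwise they continue with $w$. No other request is ever made.

**Lemma 3.** *Let the initial distribution have $q\le1/10$, and let $2\Delta\le\rho\le R$. Then $J(\rho)$ is the infimum of the costs of plans. Also, $J_\infty$ is the infimum of the costs of plans with $s=\infty$.*

*Proof.* See Appendix C. ∎

**Lemma 4.** *Let $2\Delta\le\rho\le R$ and $\sigma=\rho-2\eta R$. Write the cost of a plan from $(1/2,\kappa y_{t_0})$ as $2\eta R+\kappa\vartheta^{-t_0}G(w,s)$.*

1. *If $w$ is a path, then $G(w,s)\ge P(w,s,\sigma)$. Equality holds if $s=\infty$, or if $f_{w_t}=0$ for all $t\ge s$.*
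2. *For every plan $(w,s)$, there is a path $w'$ with $G(w,s)\ge G(w',s)$.*

*Proof.* See Appendix D. ∎

We can now prove our main result.

**Theorem 1.** *Let $\vartheta\in(0,1)$ and $\delta\in(0,1/2]$ be rational. There is a rational system with discount factor $\vartheta$, binary local states and stage costs in $[0,1]$ that has the following property. From any program listing rationals $\mu_1\le\mu_2\le\cdots$ in $[\delta,R-\delta]$, one can compute a rational $q$ such that the initial distribution $(1/2,q)$ gives*

$$\rho^*=\lim_k\mu_k.$$

*Proof.* Use the system above with $q=\kappa y_{t_0}\le1/10$. Lemmas 3 and 4, together with Lemma 2(1) for $s=\infty$, give

$$J_\infty=2\eta R+\kappa\vartheta^{-t_0}P^*.$$

By (3), $2\Delta<\mu<R$. At $\rho=\mu$ we have $\sigma=\zeta^*$, so the same lemmas give $J(\mu)\ge J_\infty$. Hence $\rho^*\le\mu$.

Now let $2\Delta\le\rho<\mu$, and take $s$ from Lemma 2(2). Let $w$ follow $w^*$ before time $s$, escape at time $s$, and loop thereafter. By Lemma 4(1),

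$$G(w,s)=P(w^*,s,\sigma)<P^*.$$

Thus $J(\rho)<J_\infty$ for every such $\rho$, and $\rho^*=\mu$. ∎

**Corollary 1.** *Fix a rational $\vartheta\in(0,1)$. A number in $[0,R)$ is the break-even price of a rational instance if and only if it is lower semicomputable. Binary local states always suffice.*

*Proof.* Necessity is Proposition 1. A constant stage cost gives $\rho^*=0$. For lower semicomputable $\mu\in(0,R)$, choose a rational $\delta\in(0,1/2]$ with $\delta\le\mu\le R-\delta$. Replace an approximating sequence $\mu_k$ by $\max(\mu_k,\delta)$ and apply Theorem 1. ∎

For example, the uncomputable halting probability $\Omega$ of Chaitin [1975] is the break-even price of a rational instance with two states per agent.

**Corollary 2.** *For the system of Theorem 1, no algorithm with input $q$ distinguishes $\rho^*=\delta$ from $\rho^*=R-\delta$. Consequently, on rational instances with binary local states and a fixed rational $\vartheta$:*

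1. *no algorithm approximates $\rho^*$ within a fixed additive error smaller than $R/2$, or within a fixed multiplicative factor;*
2. *for each fixed price $\rho\in(0,R)$, it is undecidable whether communication is strictly useful.*

*Proof.* Given a Turing machine, let $\mu_k=R-\delta$ if it halts within $k$ steps, and let $\mu_k=\delta$ otherwise. Distinguishing the two limits would decide the halting problem. Both consequences follow by taking $\delta$ small enough. ∎

By Proposition 1, the constant guess $R/2$ has additive error at most $R/2$. It is therefore an optimal algorithm in the worst case.

**Remark 1.** The difficulty comes from very small gains. For a rational tolerance $\epsilon>0$, let $\rho_\epsilon$ be the least price at which $J_\infty-J(\rho)\le\epsilon$. By convexity, the gain $J_\infty-J(\rho)$ is strictly decreasing while it is positive. So for rationals $0\le\rho_1<\rho_2$, either the gain at $\rho_1$ exceeds $\epsilon$ or the gain at $\rho_2$ is below $\epsilon$. On a rational instance we can certify one of these, so $\rho_\epsilon$ is computable by trisection. As $\epsilon\downarrow0$, $\rho_\epsilon$ increases to $\rho^*$. When $\rho^*$ is uncomputable, this convergence has no computable rate.

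## 6 Generalized Communication Models

**Erasure Model** In the erasure model of Sudhakara et al. [2021], a requested exchange fails with probability $p_e$. The requests remain public and the price is still paid.

**Communication constraints** The same paper also allows a cap on the number of communications and a minimum spacing between successive ones.

**Theorem 2.** *Theorem 1 and Corollary 2 hold in the erasure model for every $p_e\in[0,1]$. They also hold under any minimum spacing and any cap that allows at least one communication.*

*Proof.* Neither variant changes $J_\infty$, and neither can lower $J(\rho)$. For erasures, this follows by conditioning on the erasure pattern, since agents with a perfect channel can imitate any fixed pattern. On the other hand, a plan communicates at most once and uses only the public request bit. Every plan therefore remains available at the same cost. By Lemma 3, $J(\rho)$ is unchanged on our instances for $2\Delta\le\rho\le R$. ∎

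## 7 Conclusion

We studied the price at which communication stops being useful in a discounted two-agent MDP. The dynamic program of Sudhakara et al. [2021] yields lower bounds that converge to this price. We showed that no algorithm can supply converging upper bounds in general, even with binary local states, and we determined which prices below $R$ occur. Our construction needs many actions and a rare transient state. It leaves open the case of two states and two actions per agent, which includes their defender example.

## A Proof of Lemma 1

Put $z_k=\mu_k-2\eta R$. By (3), $z_k\in[3\delta/4,R-\delta]$. Run the following stage for $k=1,2,\dots$:

> While $\zeta\notin[z_k-1/k,z_k]$, print $+$ if $\zeta\le z_k$ and print $-$ otherwise. Then print $\star$.

The number $\zeta$ increases only from values at most $R-\delta$, and decreases only from values above $3\delta/4$. The choice of $Q$ therefore keeps it in $[\delta/2,R]$.

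Suppose stage $k$ never ends. Then $\zeta$ enters $(\tau_-z_k,\tau_+z_k]$ and stays there. On this interval, the update of $\log\zeta$ is a rotation by $\log\tau_+$ on a circle of length $\log(\tau_+/\tau_-)$. The rotation is irrational. Otherwise $(Q+1)^i(Q-1)^j=Q^{i+j}$ for some positive integers $i,j$, which is impossible because $Q$ is coprime to $Q\pm1$. The orbit is thus dense and meets $[z_k-1/k,z_k]$, a contradiction. So every stage ends, and the output has both required properties.

By Minsky [1967, Section 14.1], every Turing machine can be simulated step by step by a two-counter machine whose initial counter values are computable from the input. Apply this to a universal Turing machine with print instructions, running the procedure above. We make the initial counter values positive by adding 1 to each and starting with a rule that decrements both. ∎

## B Proof of Lemma 2

Along $w^*$, write

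$$\omega_t=\vartheta^ty_t,\qquad T_t=\sum_{t'\ge t}\vartheta^{t'}\ell_{w^*_{t'}}(x_{t'},y_{t'}).$$

Consider a faithful round that exits at time $u$. By (6) and $\zeta\le R$, the exit contributes at most $-\frac34\eta\omega_u$. By (4), the closing edge contributes at most $\vartheta^KR\omega_u\le\frac14\eta\omega_u$. Every faithful round therefore has negative total cost, and:

- **Fact 1.** $T_t\le0$ from the start of each round up to its exit, and $T_u\le-\frac12\eta\omega_u$ at the exit.
- **Fact 2.** $T_t\le\zeta^*\omega_t$ for all $t$. Indeed, after the exit the only remaining cost in the round is that of closing. This is nonzero only if $\star$ is printed, in which case $\zeta\le\zeta^*$.

On an arbitrary path, negative costs arise only at exits. Each exit costs at least $-\eta y$, and all exit times are congruent modulo $N$. This gives:

- **Fact 3.** If an exit is available at time $u$, the costs after $u$, up to any stopping time, sum to at least $-\eta\vartheta^uy_u\,\vartheta^N/(1-\vartheta^N)\ge-\frac12\eta\vartheta^uy_u$.

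**Part 1.** If $w$ agrees with $w^*$ before time $s$, the claim follows from Fact 2. Otherwise let $u<s$ be the first time at which they differ. We show that the cost of $(w,s)$ from time $u$ onward is at least $T_u$.

**Case I: $w$ waits when $w^*$ exits.** By Fact 3, the cost is at least $-\frac12\eta\omega_u$. By Fact 1, this is at least $T_u$.

**Case II: $w$ exits when $w^*$ waits.** The exit is at least $N$ steps early, so

$$\chi\ge(b/\alpha_r)^N\ge b^{-N/149}\ge16R/\delta.$$

Since $\zeta\ge\delta/2$, equation (6) shows that the exit contributes at least $\eta\omega_u$. By Fact 3, the cost from time $u$ onward is positive, whereas $T_u\le0$.

**Case III: $w$ escapes when $w^*$ closes.** The cost is

$$\omega_u\Big[\frac{H}{1-\vartheta b}\big(1-(\vartheta b)^{s-u}\big)+\zeta^*(\vartheta b)^{s-u}\Big].$$

By (3), $H/(1-\vartheta b)\ge R-\delta\ge\zeta^*$. The cost is therefore at least $\zeta^*\omega_u\ge T_u$.

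The graph offers no other choices, so Part 1 follows.

**Part 2.** Let $w^*$ close a round that prints $\star$ at time $s$, with current value $\zeta$. The next exit occurs after time $4(s+1)-K-1\ge2s$. Hence

$$T_s\ge\zeta\omega_s-\eta y_s\sum_{t\ge2s}\vartheta^t=(\zeta-\eta R\vartheta^s)\,\omega_s.$$

By Lemma 1, the factor in parentheses tends to $\zeta^*$ along these times. It eventually exceeds $\sigma$, and then $P(w^*,s,\sigma)=P^*-T_s+\sigma\omega_s<P^*$. ∎

## C Proof of Lemma 3

Let $W(p,q)$ be the infimum of the costs of plans. Let $W^+(p,q)$ be the infimum over plans whose time $s$ is not the first step. Playing one wait edge forever shows that $0\le W\le W^+\le\Delta$. By the definition of a plan,

$$W^+(p,q)\le c_e(p,q)+\vartheta W(F_e(p),b_eq),\qquad W(p,q)\le q\rho+(1-q)W^+(p,0).\tag{10}$$

The cost of a fixed plan is bi-affine in $(p,q)$ and lies in $[0,2R]$. The only part that depends on agent 1's state is a term in $[0,3\eta]$ at each step. Therefore

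$$|W(p,q)-W(\tilde p,\tilde q)|\le\Delta|p-\tilde p|+2R|q-\tilde q|.\tag{11}$$

Let $D\ge0$ be the supremum of $W-V$ over beliefs with $q\le1/10$. Fix such a belief. We will show that $D\le\vartheta D$, using $3\eta\le\Delta\le1/8$.

**Control step.** Fix prescriptions $\lambda^1,\lambda^2$ in (1). If $\lambda^2(0)=\text{rest}$, the expected stage cost is at least $1-q\ge\Delta\ge W^+(p,q)$.

Otherwise let $e=\lambda^2(0)$ and $\beta_i=P(U^i\ne e)$, so that $\beta_2\le q$. Compare the stage cost with that of the joint action $(e,e)$:

- On $\{U^1\ne e,\ X^2=0\}$, it is larger by at least $1-3\eta$.
- On $\{U^1\ne e,\ X^2=1\}$, it is smaller by at most 1.
- On $\{U^1=e,\ U^2\ne e\}$, it is larger by at least $\Delta$.

Elsewhere the two costs agree. By independence, the expected excess is at least

$$\beta_1(1-q)(1-3\eta)-\beta_1q+\Delta\beta_2(1-\beta_1)\ \ge\ \Delta(\beta_1+\beta_2).$$

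The next belief satisfies $|p'-F_e(p)|\le\beta_1$, $|q'-b_eq|\le\eta\beta_2$ and $q'\le q$. By (11), these differences change $W$ by at most $\Delta(\beta_1+\beta_2)$. With (1) and (10), we obtain

$$V^+(p,q)\ge W^+(p,q)-\vartheta D.\tag{12}$$

**Communication step.** Fix prescriptions $\gamma^1,\gamma^2$ in (2). If $\gamma^2(0)=1$, the cost is at least $\rho(1-q)\ge\Delta\ge W(p,q)$.

Otherwise let $\beta$ be the probability that agent 1 requests. On that event the cost is at least $\rho$, which settles the case $\beta=1$. If $\beta<1$, silence from agent 1 changes $p$ to some $\tilde p$ with $|\tilde p-p|\le\beta$.

Given this silence, the cost is $V^+(\tilde p,q)$ if $\gamma^2(1)=0$. It is at least $q\rho+(1-q)V^+(\tilde p,0)$ if $\gamma^2(1)=1$. By (10) and (12), both are at least $W(\tilde p,q)-\vartheta D$. By (11), the total cost is at least

$$\beta\rho+(1-\beta)\big(W(p,q)-\Delta\beta\big)-\vartheta D\ \ge\ W(p,q)+\beta(\rho-2\Delta)-\vartheta D.$$

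Since $\rho\ge2\Delta$, we get $V\ge W-\vartheta D$. Thus $D\le\vartheta D$, and $D=0$.

For $J_\infty$, restrict to plans with $s=\infty$ and use the control step alone. ∎

## D Proof of Lemma 4

Let $(p_t,q_t)$ be the state distribution when both agents play $w$ throughout, and put $y_t=q_t/\kappa\le1$. Define $\xi_t,x_t,x'_t,\xi'_t$ by (8) with $p=p_t$ and $e=w_t$. These sequences are bounded, and $\xi'_t=\xi_{t+1}$. If $w$ is a path, then $x_t$ and $y_t$ are its registers from Section 4.

Under the plan $(w,s)$, the expected stage cost is $c_{w_t}(p_t,q_t)$ for $t<s$, and $(1-q_s)c_{w_t}(p_t,0)$ for $t\ge s$. Communication occurs with probability $q_s$. Put

$$\nu_t=1-q_{\min(t,s)},\qquad \tilde\ell_t=\begin{cases}\ell_{w_t}(x_t,y_t)&t<s,\\ \nu_sf_{w_t}x_t&t\ge s.\end{cases}$$

Now substitute (9). The terms in $\xi^2$ telescope to zero because $\xi_{t_0}=0$. The constant $2\eta$ is no longer paid after a request, which lowers the effective price from $\rho$ to $\sigma$. We obtain

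$$G(w,s)=\sum_{t\ge t_0}\vartheta^t\Big[\tilde\ell_t+\nu_tx_t^2-\vartheta\nu_{t+1}x_t'^2\Big]+\sigma\vartheta^sy_s.\tag{13}$$

**Part 1.** On a path, $x'_t=x_{t+1}$ and $x_{t_0}=0$, so the remaining squares also telescope to zero. What is left is $P(w,s,\sigma)$ plus the nonnegative terms $\vartheta^t\nu_sf_{w_t}x_t$ for $t\ge s$.

**Part 2.** Suppose $w$ is not a path. Let $u$ be the first time at which $w_u$ does not leave the node reached so far. Distinct node locations differ by at least $L$, so $|x_u|\ge L-1$. Let $w'$ be any path that agrees with $w$ before time $u$. The summands of (13) with $t<u$ are the same for $w$ and $w'$.

By (5), $x_t'^2\le x_t^2+1$. Also $\nu_t\ge1-1/(2R)$ and $\tilde\ell_t\ge-|x_t|-1$. Each bracket in (13) for $w$ is therefore at least $\varphi(x_t)$, which is always at least $-R/2-2$. Each bracket for the path $w'$ is at most 3.

The stopping terms agree if $s\le u$. Otherwise both lie in $[0,R\vartheta^u]$, since $0\le\sigma\le R$. Hence

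$$G(w,s)-G(w',s)\ge\vartheta^u\Big[\varphi(x_u)-R\Big(\frac R2+2\Big)-3R-R\Big]\ge0,$$

where the last inequality is (7). ∎
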